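# One Change of Measure Gives the Optimal Anisotropic Noise in SGLD

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2021) proved that, under a trace constraint and with a greedily optimized prior, the noise covariance minimizing their information-theoretical generalization bound for Stochastic Gradient Langevin Dynamics (SGLD) is proportional to the square root of the population gradient covariance. Their proof first computes the best prior for each covariance and then solves a matrix optimization problem. We give a proof with neither step. One Gaussian change of measure writes the cost of an SGLD iteration as a constant plus a KL divergence, and the optimal prior and noise are the pair that makes this divergence vanish. The argument covers arbitrary priors and singular covariances, and it gives uniqueness. It also yields their theorem for a fixed isotropic prior.

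## 1 Introduction

Information-theoretical bounds control the generalization error of a learning algorithm by how much its output depends on the sample [1]. For SGLD, this dependence can be measured step by step, through the KL divergence between the algorithm and a reference process called the prior [2, 3]. The bounds therefore depend on the covariance of the injected noise.

Wang, Zhang, Zhang, Meng, Chen and Liu [4] optimized such a bound over the prior and the noise, keeping the trace of the noise covariance fixed. Their main theorem [4, Theorem 2] identifies the greedy prior and shows that the optimal covariance is a multiple of the square root of the gradient covariance.

Their proof solves two nested problems. The inner one, over priors, is solved by computing a normalized geometric mean of Gaussian densities. The outer one, over covariances, uses a perturbation along the orthogonal group, simultaneous diagonalization, a rearrangement of eigenvalues and the Cauchy–Schwarz inequality. This suggests a question:

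> *Can both optimizers be read off from a single identity?*

They can. We tilt the SGLD transition by $e^{-\theta^\top x}$, where $\theta$ is a random vector with isotropic covariance. On average, the cost of this tilt depends on the noise covariance only through its trace, which is fixed. What remains is a KL divergence, and so is nonnegative.

Our contributions are as follows:

1. We prove one identity that optimizes the prior and the noise of an iteration together. It uses no property of a competing covariance except positive semi-definiteness and its trace.
2. We deduce the main theorem of [4], including uniqueness and the case of a singular gradient covariance.
3. We obtain the fixed-prior theorem [4, Theorem 3] from the same lemma, without Lagrange multipliers.

### 1.1 Related Works

**Information-theoretical bounds.** The stepwise analysis of noisy iterative algorithms is due to Pensia et al. [2], and the priors that see part of the sample are those of Negrea et al. [3]. The problem and both theorems below come from [4], as does the reduction from many steps to one. We know of no other published proof of these theorems.

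**The two nested problems.** Each of them is known separately. The minimizer of an averaged KL divergence in its first argument is a geometric mean; see Appert and Catoni [5] and Girardi et al. [6, Propositions 7 and 11]. The minimization of $\operatorname{tr}(\Sigma^{-1}C)$ under a trace constraint underlies full-matrix AdaGrad [7, 8], and the same square root appears in PAC privacy [9].

The shortest proof we can assemble from these ideas computes the geometric mean and then applies the Cauchy–Schwarz inequality for the trace inner product. That route still has two optimizations, each with its own equality case. It also needs Gaussian densities and $\Sigma^{-1}$, so singular covariances require a further argument. Our proof has one identity and one equality case, and it never inverts $\Sigma$.

**Change of measure.** The tool we use is classical. It is the finite-dimensional Cameron–Martin formula, or equivalently the Donsker–Varadhan principle with a linear test function. What we add is the choice of one tilt that works against all priors and all feasible covariances.

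## 2 Preliminaries

**Notations.** We write $[N]=\{1,\dots,N\}$. For a positive semi-definite matrix $A\succeq0$, $A^{1/2}$ is its positive semi-definite square root and $A^+$ is its pseudo-inverse. The Gaussian law $\mathcal N(a,\Sigma)$ may be degenerate. All maps and kernels are measurable, and KL divergences take values in $[0,\infty]$.

**Supervised learning.** The sample $S=(z_1,\dots,z_N)$, $N\ge2$, is i.i.d. from $\mathcal D$. The loss gradient $g(z,w)=\nabla_w\ell(z;w)\in\mathbb R^d$ is square integrable in $z$. Under $z\sim\mathcal D$, its mean is $\nabla\mathcal R_{\mathcal D}(w)$ and its covariance is $\Sigma^{pop}_w$. For $z$ uniform on $S$, its mean is $\nabla\mathcal R_S(w)$ and its covariance is $\Sigma^{sd}_{S,w}$.

**SGLD.** Fix step sizes $\eta_t>0$. Let the mini-batches $V_t$ be uniform subsets of $[N]$ of size $b_t\ge1$, independent of each other and of $S$. The initial point $W_0$ is drawn independently from a fixed law. Given $W_{t-1}=w$, the next iterate has law
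$$
Q_t=\mathcal N\Big(w-\frac{\eta_t}{b_t}\sum_{j\in V_t}g(z_j,w),\ \Sigma_t(w)\Big).\tag{1}
$$

**Priors.** Let $i$ be uniform on $[N]$ and independent of $S$, the mini-batches and $W_0$. Put
$$
J=[N]\setminus\{i\},\qquad U=(J,S_J,V_1,\dots,V_T),\qquad \chi_t=\mathbf 1\{i\in V_t\}.
$$
The held-out point $z=z_i$ has law $\mathcal D$ and is independent of $U$. A *prior* $P$ is a Markov chain with the same initial law as SGLD, whose $t$-th transition $P_t$ is an arbitrary kernel depending on $(W_{t-1},J,S_J,V_t)$. We write $P_{0:s}$ and $Q_{0:s}$ for the laws of $(W_0,\dots,W_s)$ given $(U,z)$. The first does not depend on $z$.

**Facts on the KL divergence.** We use that $\operatorname{KL}(p\|q)=0$ if and only if $p=q$, and the standard chain rule (see, e.g., [3, Proposition 2.6]):
$$
\operatorname{KL}(P_{0:s}\|Q_{0:s})=\sum_{t=1}^s\mathbb E_{P_{0:t-1}}\operatorname{KL}(P_t\|Q_t).\tag{2}
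$$
For every $\Sigma\succeq0$ and $a,\theta\in\mathbb R^d$, comparing Laplace transforms gives
$$
\frac{d\mathcal N(a-\Sigma\theta,\Sigma)}{d\mathcal N(a,\Sigma)}(x)=\exp\Big(\theta^\top(a-x)-\tfrac12\theta^\top\Sigma\theta\Big).\tag{3}
$$

## 3 Formulate the Problem: Feasible Noise and the Target

We recall the formulation of [4].

**Constraint 1.** Positive functions $c_t$ are given. The noise $\Sigma=(\Sigma_t)_{t\le T}$ is *feasible* if $\Sigma_t(w)\succeq0$ and $\operatorname{tr}\Sigma_t(w)=c_t(w)$ for all $t$ and $w$.

For a loss with values in $[a_1,a_2]$, $a_1<a_2$, the target after $s$ steps is
$$
\operatorname{Gen}_s(P,\Sigma)=K\,\mathbb E_U\sqrt{\mathbb E_z\operatorname{KL}(P_{0:s}\|Q_{0:s})},\qquad K=\frac{a_2-a_1}{\sqrt2}.
$$
It is introduced in [4] as a generalization bound. The theorem below concerns only its minimizers, so neither that interpretation nor the value of $K$ enters the proof.

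**Definition 1 (Greedy prior [4]).** For each $s\le T$, let $(P^s,\Sigma^s)$ minimize $\operatorname{Gen}_s$ over all priors and all feasible noises. The *greedy prior* is the prior whose $s$-th transition is the $s$-th transition of $P^s$.

## 4 Derive the Greedy Prior and the Optimal Noise Together

Define
$$
\Sigma_t^*(w)=\lambda_t(w)\,(\Sigma^{pop}_w)^{1/2},\qquad \lambda_t(w)=\frac{c_t(w)}{\operatorname{tr}\big((\Sigma^{pop}_w)^{1/2}\big)}.
$$
As in [4], this formula presupposes $\Sigma^{pop}_w\neq0$. We do not assume that $\Sigma^{pop}_w$ is invertible. Let $P^*$ be the prior with transitions $P^*_t=\mathcal N\big(m_t(w),\Sigma_t^*(w)\big)$, where
$$
m_t(w)=w-\frac{\eta_t}{b_t}\Big(\sum_{j\in V_t\cap J}g(z_j,w)+\chi_t\nabla\mathcal R_{\mathcal D}(w)\Big).
$$
Since $\chi_t=|V_t\cap J^c|$, this is the prior displayed in [4, Theorem 2]. Below, "almost surely" refers to the joint law of $U$ and the path of the prior under consideration.

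**Theorem 1 (Wang et al. [4, Theorem 2]).** *Under Constraint 1, $P^*$ is the greedy prior, and $\Sigma^*$ is the optimal noise for $\operatorname{Gen}_T$ with this prior. More precisely:*

**(a)** *For every $s\le T$, every prior $P$ and every feasible $\Sigma$, replacing $(P_s,\Sigma_s)$ by $(P_s^*,\Sigma_s^*)$ does not increase $\operatorname{Gen}_s$. If $\operatorname{Gen}_s(P,\Sigma)<\infty$, the replacement strictly decreases it unless $P_s=P_s^*$ and $\Sigma_s(W_{s-1})=\Sigma_s^*(W_{s-1})$ almost surely.*

**(b)** *Every feasible $\Sigma$ satisfies $\operatorname{Gen}_T(P^*,\Sigma)\ge\operatorname{Gen}_T(P^*,\Sigma^*)$. If the right side is finite, equality holds if and only if $\Sigma_t(W_{t-1})=\Sigma_t^*(W_{t-1})$ almost surely for every $t$.*

Definition 1 takes for granted that its minima are attained. Part (a) holds whether or not they are. It shows that the last transition of a minimizer can always be taken to be $P_s^*$, and that this choice is forced, up to null sets, when the minimum is finite.

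We outline the proof here and give it in full in Appendix A. It rests on one lemma.

**Lemma 1.** *Let $A\succeq0$, $\gamma\ge0$ and $m\in\mathbb R^d$, and let $\xi$ be a centered random vector with covariance $\gamma^2A^2$. For every probability measure $p$ on $\mathbb R^d$ and every $\Sigma\succeq0$ with $\operatorname{tr}\Sigma=\operatorname{tr}A$,*
$$
\mathbb E_\xi\operatorname{KL}\big(p\,\|\,\mathcal N(m+\xi,\Sigma)\big)\ \ge\ \frac{\gamma^2}{2}\operatorname{tr}A .
$$
*Equality holds if and only if $p=\mathcal N(m,\Sigma)$ and $\gamma\Sigma=\gamma A$.*

To see why, write $\xi=A\theta$ with $\theta$ centered and of covariance $\gamma^2I$. Tilting by $\theta$ as in (3) gives the identity
$$
\boxed{\ \mathbb E\operatorname{KL}\big(p\,\|\,\mathcal N(m+A\theta,\Sigma)\big)=\frac{\gamma^2}{2}\operatorname{tr}A+\mathbb E\operatorname{KL}\big(p\,\|\,\mathcal N(m+(A-\Sigma)\theta,\Sigma)\big).\ }\tag{4}
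$$
Since $p$ is not random, the last term can vanish only if $(A-\Sigma)\theta$ is not random. This also explains the square root: $A^{-1}\xi$ is isotropic exactly when $A^2$ is proportional to the covariance of $\xi$.

In SGLD, $\xi$ is the fluctuation caused by the held-out point and $A=\Sigma_t^*(w)$. Lemma 1 then minimizes each term of the chain rule, which gives Theorem 1.

## 5 Extension: The Same Lemma with a Fixed Prior

The second problem of [4] fixes the prior to be
$$
\tilde P_t=\mathcal N\big(\tilde m_t(w),\sigma_t(w)I\big),\qquad\sigma_t(w)>0,
$$
where $\tilde m_t$ is $m_t$ with $\nabla\mathcal R_{\mathcal D}$ replaced by the average gradient over $S_J$. The noise $\Sigma_t(S,w)$ may now depend on the sample, and its prescribed trace satisfies $0<c_t(S,w)\le d\sigma_t(w)$. The target is
$$
\widetilde{\operatorname{Gen}}_T=K\,\mathbb E_S\sqrt{\mathbb E_{J,V_1,\dots,V_T}\operatorname{KL}(\tilde P_{0:T}\|Q_{0:T})}.
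$$
We keep the idealization adopted there.

**Assumption 1 ([4, Assumption 1]).** Given $S$ and the mini-batches, $\tilde P_{0:T}$ does not depend on $J$.

**Theorem 2 (Wang et al. [4, Theorem 3]).** *Let Assumption 1 hold. For each $t,S,w$, write $\Sigma^{sd}_{S,w}=O\operatorname{Diag}(\omega_1,\dots,\omega_d)O^\top$ with $O$ orthogonal. There is a unique $\mu\ge0$ for which the positive solutions $\alpha_j$ of*
$$
\alpha_j+\mu\alpha_j^2=\sigma_t(w)+\frac{\eta_t^2N}{b_t(N-1)^2}\,\omega_j\qquad(j\in[d])\tag{5}
$$
*sum to $c_t(S,w)$. The noise $\Sigma_t(S,w)=O\operatorname{Diag}(\alpha_1,\dots,\alpha_d)O^\top$ minimizes $\widetilde{\operatorname{Gen}}_T$. Moreover, $\alpha_j\ge\alpha_k$ if and only if $\omega_j\ge\omega_k$.*

Solving (5) gives the explicit eigenvalues in the appendix of [4], with their $\lambda^*$ equal to $-\mu$. The proof is in Appendix B.

## 6 Conclusion

Both optimal-noise theorems of [4] follow from identity (4). An isotropic tilt turns the trace constraint into a constant, after which optimality and uniqueness come from the positivity of the KL divergence. As in [4], the prior in Theorem 1 is optimal in the greedy sense. Optimizing all of its transitions jointly is a different problem, because early transitions affect where later costs are evaluated.

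## Appendix A Supplementary Materials of Section 4

**Proof of Lemma 1.** By translation, take $m=0$. We may assume that $p$ has a finite mean $\bar x$. Otherwise $\operatorname{KL}(p\|q)=\infty$ for every Gaussian $q$, because the inequality $uv\le u\log u+e^v$ (for $u\ge0$) gives $\mathbb E_p|x|\le\operatorname{KL}(p\|q)+\mathbb E_qe^{|x|}$.

Let $\theta=A^+\xi+\zeta$, where $\zeta$ is an independent centered Gaussian vector on $\ker A$ with variance $\gamma^2$ in each direction. (If $A$ is invertible, this is just $A^{-1}\xi$.) Since $\xi$ lies in the range of $A$ almost surely,
$$
\xi=A\theta,\qquad \mathbb E\theta=0,\qquad \mathbb E\theta\theta^\top=\gamma^2I .
$$
Integrating the logarithm of (3), with $a=A\theta$, against $p$ gives
$$
\operatorname{KL}\big(p\,\|\,\mathcal N(A\theta,\Sigma)\big)=\operatorname{KL}\big(p\,\|\,\mathcal N((A-\Sigma)\theta,\Sigma)\big)+\theta^\top\big(A-\tfrac12\Sigma\big)\theta-\theta^\top\bar x .
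$$
The last two terms have expectation $\gamma^2\operatorname{tr}(A-\frac12\Sigma)=\frac{\gamma^2}2\operatorname{tr}A$. This proves (4), and hence the inequality.

Equality holds if and only if $p=\mathcal N((A-\Sigma)\theta,\Sigma)$ almost surely. The vector $(A-\Sigma)\theta$ is centered with covariance $\gamma^2(A-\Sigma)^2$, while $p$ is not random. So this happens exactly when $\gamma(A-\Sigma)=0$ and $p=\mathcal N(0,\Sigma)$. ∎

**Proof of Theorem 1.** Let $L_t=\mathbb E_z\operatorname{KL}(P_t\|Q_t)$, a function of $U$ and $w=W_{t-1}$. The law of the prior path does not involve $z$, so (2) and Tonelli's theorem give
$$
\operatorname{Gen}_s(P,\Sigma)=K\,\mathbb E_U\sqrt{\sum_{t\le s}\mathbb E_P[L_t\mid U]}.\tag{6}
$$
By (1), $Q_t=\mathcal N(m_t(w)+\xi,\Sigma_t(w))$ with
$$
\xi=\frac{\eta_t\chi_t}{b_t}\big(\nabla\mathcal R_{\mathcal D}(w)-g(z,w)\big).
$$
For fixed $U$ and $w$, this vector is centered with covariance $\gamma^2\Sigma_t^*(w)^2$, where $\gamma=\eta_t\chi_t/(b_t\lambda_t(w))$. Lemma 1 with $A=\Sigma_t^*(w)$ yields
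$$
L_t\ge L_t^*:=\tfrac12\gamma^2c_t(w),
$$
with equality if and only if
$$
P_t=\mathcal N\big(m_t(w),\Sigma_t(w)\big)\quad\text{and}\quad\chi_t\big(\Sigma_t(w)-\Sigma_t^*(w)\big)=0.\tag{7}
$$
In particular, $(P_t^*,\Sigma_t^*)$ attains $L_t^*$ for every $U$ and $w$.

In (a), changing step $s$ affects neither $L_1,\dots,L_{s-1}$ nor the law of $(U,W_0,\dots,W_{s-1})$, and it lowers $L_s$ to $L_s^*$. In (b), the law of the path under $P^*$ does not depend on $\Sigma$, and passing to $\Sigma^*$ lowers every $L_t$ to $L_t^*$. Both inequalities now follow from (6).

If the value in (6) is finite, it stays unchanged exactly when (7) held almost surely at each modified step $t$, since the square root is strictly increasing. The prior generates $W_{t-1}$ without using $V_t$, so $\mathbb P(\chi_t=1\mid W_{t-1})=b_t/N>0$. Hence (7) holds almost surely if and only if $\Sigma_t(W_{t-1})=\Sigma_t^*(W_{t-1})$ and $P_t=P_t^*$ almost surely. This gives both equality statements. ∎

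## Appendix B Supplementary Materials of Section 5

**Proof of Theorem 2.** Fix $t,S,w$. At $\mu=0$, the sum $\sum_j\alpha_j$ is at least $d\sigma_t\ge c_t$, and it decreases continuously and strictly to $0$ as $\mu\to\infty$. So $\mu$ exists and is unique. The statement on ordering holds because $\alpha\mapsto\alpha+\mu\alpha^2$ is strictly increasing on $(0,\infty)$.

Put $A=O\operatorname{Diag}(\alpha_1,\dots,\alpha_d)O^\top$. The means of $\tilde P_t$ and $Q_t$ differ by
$$
\delta=\frac{\eta_t\chi_tN}{b_t(N-1)}\big(g(z_i,w)-\nabla\mathcal R_S(w)\big).
$$
Since $\mathbb E[\chi_t\mid i]=b_t/N$, equation (5) says that
$$
\sigma_tI+\mathbb E_{J,V_t}\delta\delta^\top=A+\mu A^2.
$$
A singular $\Sigma=\Sigma_t(S,w)$ makes $\operatorname{KL}(\tilde P_t\|Q_t)$ infinite. For invertible $\Sigma$, let $\xi\sim\mathcal N(0,\mu A^2)$. The standard formula for the divergence between two Gaussians, used twice, gives
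$$
\begin{aligned}
2\,\mathbb E_{J,V_t}\operatorname{KL}(\tilde P_t\|Q_t)
&=\operatorname{tr}\big(\Sigma^{-1}(A+\mu A^2)\big)+\log\det\Sigma-d-d\log\sigma_t\\
&=2\,\mathbb E_\xi\operatorname{KL}\big(\mathcal N(0,A)\,\|\,\mathcal N(\xi,\Sigma)\big)+\log\det A-d\log\sigma_t .
\end{aligned}
$$
By Lemma 1 with $\gamma=\sqrt\mu$ and $p=\mathcal N(0,A)$, the unique feasible minimizer of this one-step cost is $\Sigma=A$.

Under Assumption 1, the prior's iterate $W_{t-1}$ is independent of $(J,V_t)$ given $S$, and its law does not involve the SGLD noise. By (2), the quantity under the square root in $\widetilde{\operatorname{Gen}}_T$ is therefore the sum over $t$ of these one-step costs, averaged over $w=W_{t-1}$. The stated noise minimizes all of them at once. ∎
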